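# Locating One Intervention Target with Two Latent Variables Takes Essentially Exhaustive Search under Randomized SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the time needed to estimate unknown intervention targets from samples of a linear Gaussian structural equation model with latent variables. The algorithm of Varici et al. [2022] examines all $2^{|S_\Delta|}$ subsets of the set $S_\Delta$ of affected nodes. We show that, under the randomized strong exponential time hypothesis (SETH), no algorithm can lower the base 2. For every $\varepsilon>0$, the target cannot be located in time $2^{(1-\varepsilon)p}$ from $2^{o(p)}$ samples of the $p$ observed variables. This holds even when there are two latent variables, one noise variance changes, and the target is identifiable and known to be one of two given nodes. The hard models are well conditioned and faithful with margin $p^{-\alpha(\varepsilon)}$, so exhaustive search solves them with polynomially many samples. For margin $2^{-p^{3/4}}$, the time bound holds with no restriction on the sample size. Two latent variables are the threshold. With at most one, the set $\mathbf K$ of effective targets of a faithful model can be found with $p^{|\mathbf K|+O(1)}$ invariance tests, although both lower bounds return when $\mathbf K$ is large.

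## 1 INTRODUCTION

A causal model describes a system as a collection of local mechanisms arranged in a directed acyclic graph (DAG). A soft intervention alters a few of these mechanisms, and its effect then spreads through the graph. Often the altered mechanisms, called the *intervention targets*, are the main object of interest. An operator wants to know which service has failed, and a biologist wants to know which protein a drug has acted on. Neither needs the whole graph, and it is natural to hope that the targets are much cheaper to learn.

Varici et al. [2022] pursue this hope for linear structural equation models (SEMs) with latent variables. Their algorithm, PreDITEr, first uses a difference of precision matrices to find a set $S_\Delta$ of affected nodes. It then estimates a precision difference on every subset of $S_\Delta$. The output is the set $\mathbf K$ of *effective* targets, that is, the nodes that no invariance test can exclude. The method is fast when $S_\Delta$ is small. However, $S_\Delta$ contains all parents and spouses of the targets, so it can be large even when $\mathbf K$ is a single node.

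There is reason to suspect that this search is wasteful. It uses only the zero patterns of the precision differences, and the numerical entries can reveal much more. For example, suppose that there are no latent variables and only noise variances change. Then $\Sigma^{(2)}(\Sigma^{(1)})^{-1}$ is triangular in a causal order, and its diagonal lists the variance ratios, so all targets are found at once. This leads to the following question: **when latent variables are present, can any use of the data avoid the search over all subsets of the affected nodes?**

**Our Contributions:** We answer this question negatively, in the worst case and under randomized SETH. The results are as follows, where $p$ is the number of observed variables.

- With two latent variables and $|\mathbf K|=1$, no algorithm with $2^{o(p)}$ samples and time $2^{(1-\varepsilon)p}$ can tell which of two given nodes is the target. This holds for well-conditioned models with an inverse-polynomial faithfulness margin whose exponent depends on $\varepsilon$. With a subexponentially small margin, it holds for any number of samples (Theorem 1).
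- With one latent variable, the same bounds hold when $\mathbf K$ is allowed to be large (Theorem 1). They also apply to the search for an invariant predictor from samples (Corollary 1).
- With at most one latent variable, a faithful model with bounded $|\mathbf K|$ needs only polynomially many invariance tests, however large $S_\Delta$ is (Theorem 2).

The lower bounds are for algorithms that receive samples, as in the estimation problem of Varici et al. [2022]. They do not cover algorithms that are handed exact covariance matrices.

The closest earlier result is due to Gu et al. [2025]. They prove that deciding whether two environments admit an invariant linear predictor is NP-hard, even when the solution is unique. That result does not determine the base of the exponential, and it does not treat faithful models with one target. Obtaining the base 2 requires a reduction that spends essentially one node per Boolean variable and none on the clauses. Our main technical step is to store the clauses in the walk counts of a weighted graph, which can be read from a single conditional covariance.

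## 2 RELATED WORK

**Intervention target estimation.** Jaber et al. [2020] characterize what independence and invariance relations reveal about unknown soft interventions. Their method and that of Mooij et al. [2020] learn the targets together with the graph. Varici et al. [2021] estimate the targets directly in causally sufficient linear models, and Varici et al. [2022] allow latent variables. Yang et al. [2024] first recover the changing noise terms and then match them to variables. Their matching step uses polynomially many tests under causal sufficiency, and it searches over subsets when there are confounders.

**Lower bounds on the number of tests.** Zhang et al. [2024] and Franquesa Monés et al. [2026] prove exponential lower bounds for algorithms that see the data only through conditional independence tests. They hide a single independence inside a clique, and our graphs use the same device. Their bounds are unconditional, but they do not constrain algorithms that compute with the covariances.

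**Computational hardness.** Chickering et al. [2004] prove that large-sample learning of discrete Bayesian networks is NP-hard. Harviainen et al. [2025] show that the base 2 is optimal under SETH for score-based structure learning when the local scores are given as input. Li [2026] proves NP-completeness of a question about edges compatible with covariance changes at known targets. The hardness result of Gu et al. [2025] concerns the invariance search introduced by Peters et al. [2016]. We are not aware of an earlier tight exponential bound for target estimation or for linear invariance search.

**Techniques.** Our two-latent graph has the shape of the covariate selection problem of Entner et al. [2013], with the setting indicator as the auxiliary variable. Coloring a conflict graph and Kronecker substitution are standard tools, and our pairwise elimination resembles arguments about selectors [Selman, 1979]. The algorithm for one latent variable grows ancestral sets, an idea used by Shiragur et al. [2024] for structure learning.

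## 3 PRELIMINARIES

Let $\mathcal D$ be a DAG with observed nodes $\mathbf V$ and latent nodes $\mathbf L$, and let $p\triangleq|\mathbf V|$. The variables follow a linear SEM $X=B^\top X+\epsilon$ on $\mathcal D$ with independent centered Gaussian noise terms. We write $\mathsf{ch}$, $\mathsf{an}$ and $\mathsf{de}$ for children, ancestors and descendants. Every node is its own ancestor and descendant. For a matrix $M$, the principal submatrix on $S$ is $M_S$.

**Soft Interventions:** Setting 1 is observational. In setting 2, the noise variances of the targets $\mathbf I\subseteq\mathbf V$ change, and their incoming weights may also change. Let $\Sigma^{(1)},\Sigma^{(2)}$ be the covariance matrices of the observed variables. For $S\subseteq\mathbf V$, define

$$\Delta_S\triangleq(\Sigma^{(1)}_S)^{-1}-(\Sigma^{(2)}_S)^{-1},\qquad S_\Delta\triangleq\{v:[\Delta_{\mathbf V}]_{v,v}\neq0\}.$$

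Thus $\Delta_S$ is a difference of marginal precision matrices, and not a submatrix of $\Delta_{\mathbf V}$.

**Effective Targets:** The augmented graph adds to $\mathcal D$ a node $F$ with an edge into each target. For $v\in S\subseteq\mathbf V$, call the pair $(S,v)$ *separated* if $S\setminus\{v\}$ d-separates $F$ from $v$. In that case, the conditional law of $v$ given $S\setminus\{v\}$ is the same in both settings, so $[\Delta_S]_{v,v}=0$.

The set $\mathbf K\supseteq\mathbf I$ of effective targets consists of the nodes $v$ for which no pair $(S,v)$ is separated. Equivalently, there is an *inducing path* from $F$ to $v$: a path on which every observed interior node is a collider and every collider is an ancestor of $v$ [Richardson and Spirtes, 2002]. We check d-separation by separation in the moral graph of the ancestors of the nodes involved [Lauritzen, 1996].

**Faithfulness:** A model has *margin* $\gamma\in(0,1]$ if $|[\Delta_S]_{v,v}|\ge\gamma$ for every pair that is not separated.

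We also recall the $\mathcal I$-faithfulness assumption of Varici et al. [2022]. Regress $v$ on its proper ancestors in $S$, and let $\sigma^2_{S,v}$ be the residual variance. The assumption requires that $\sigma_{S,v}$ changes whenever $v\in\mathbf I$. It also requires that any change in $\sigma_{S,v}$ makes $[\Delta_S]_{v,v}$ nonzero, and makes $[\Delta_S]_{v,j}$ nonzero for each regressor $j$ with a nonzero coefficient in either setting.

**Satisfiability:** Our lower bounds rest on the following standard hypothesis [Impagliazzo and Paturi, 2001].

**Assumption 1 (Randomized SETH)** *For every $\varepsilon>0$, there is a $k$ such that no bounded-error randomized algorithm decides $k$-SAT on $n$ variables in time $O(2^{(1-\varepsilon)n})$.*

We use two published results about it.

- *Isolation* [Calabro et al., 2008]. Assumption 1 implies the same statement for formulas promised to have at most one satisfying assignment.
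- *Sparsification* [Impagliazzo et al., 2001]. For all $k$ and $\delta>0$, a $k$-CNF on $n$ variables can be rewritten in time $2^{\delta n}\mathrm{poly}(n)$ as a disjunction of at most $2^{\delta n}$ $k$-CNFs on the same variables, each with $O_{k,\delta}(n)$ clauses.

## 4 PROBLEM STATEMENT

A lower bound is stronger when it holds on a narrower class of models. We therefore give the algorithm many promises.

**Definition 1 (Model classes)** *For $\ell\in\{1,2\}$, the class $\mathcal C_\ell(p,\gamma)$ consists of the models with $p$ observed nodes, two of which are designated $Y_0$ and $Y_1$, that have the following properties.*

1. *There are $\ell$ latent nodes, and they have no parents.*
2. *There is one target $Y_b$, where $b\in\{0,1\}$, and only its noise variance changes. The node $Y_{1-b}$ is a child of $Y_b$.*
3. *If $\ell=2$, then $\mathbf K=\{Y_b\}$. If $\ell=1$, then $\mathbf K=\mathbf V\setminus\{Y_{1-b}\}$.*
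4. *The eigenvalues of $\Sigma^{(1)}$ and $\Sigma^{(2)}$ lie in $[1/7,14]$.*
5. *The model has margin $\gamma$ and is $\mathcal I$-faithful, and both distributions are faithful to $\mathcal D$.*
6. *If $\ell=2$, every partial correlation among the observed variables has absolute value at least $\gamma$ in both settings.*

**Problem Statement.** A randomized algorithm receives $m=m(p)$ independent samples from each setting and runs in time at most $T=T(p)$ on every input. We take $T\ge m$ and assume that $m$ is computable in polynomial time. Samples are written to polynomially many bits, for any fixed polynomial. The algorithm *locates the target* on a class if, for all large $p$ and every model in the class, it outputs $b$ with probability at least $2/3$.

Any estimate $\hat{\mathbf K}$ with $\mathbf I\subseteq\hat{\mathbf K}\subseteq\mathbf K$ reveals $b$. Hence, a lower bound for this task applies to estimating the true targets, the effective targets, or any set between them.

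## 5 MAIN RESULTS AND ALGORITHM

**Overview.** We first state the lower bound and compare it with exhaustive search. We then construct the hard models in four lemmas. Finally, we give the algorithm for one latent variable. All proofs are in the supplementary material.

### 5.1 THEORETICAL RESULTS

**Theorem 1** *Suppose that Assumption 1 holds. For every $\varepsilon\in(0,1)$, there is an $\alpha>0$ such that the following hold for $\ell=1$ and for $\ell=2$.*

*(a) No algorithm with $T\sqrt m\le2^{(1-\varepsilon)p}$ for all large $p$ locates the target on $\mathcal C_\ell(p,p^{-\alpha})$.*

*(b) No algorithm with $T\le2^{(1-\varepsilon)p}$ for all large $p$ locates the target on $\mathcal C_\ell(p,2^{-p^{3/4}})$.*

*Both statements remain true if, for each DAG and target, the algorithm may fail on an arbitrary Lebesgue-null set of SEM parameters.*

**Tightness.** With $O(p/\gamma^2)$ samples, both sample covariance matrices are within $\gamma/1000$ of the truth in operator norm with probability $0.9$ [Vershynin, 2018, Section 4.7]. By property 4, inverting their submatrices then estimates every $\Delta_S$ to within $\gamma/4$. Thresholding at $\gamma/2$ therefore identifies all separated pairs simultaneously. With this subroutine, PreDITEr recovers $\mathbf K$ in time $2^{|S_\Delta|}\mathrm{poly}(p,1/\gamma)$. This is $2^{p+o(p)}$ at most in both parts of the theorem, and in part (a) it uses polynomially many samples.

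Since $|S_\Delta|\le p$, the theorem excludes running time $(2-\varepsilon)^{|S_\Delta|}\mathrm{poly}(p,1/\gamma)$. It also excludes running time $(p/\gamma)^{g(|\mathbf K|,|\mathbf L|)}$ for every function $g$. By its last sentence, assuming generic parameters does not help.

The theorem also determines the base for the problem of Gu et al. [2025] when the input consists of samples.

**Corollary 1** *Take $Y_1$ as a response and the other $p-1$ observed nodes as covariates. Consider deciding whether some nonempty set of covariates has the same nonzero regression vector in both settings. Under Assumption 1, the bounds of Theorem 1 hold for this task on the classes $\mathcal C_1$.*

### 5.2 CONSTRUCTING THE HARD MODELS

Fix constants $k$ and $D$. Let $\varphi$ be a $k$-CNF on $n$ variables in which each variable occurs in at most $D$ clauses. Identify an assignment with the set $U\subseteq[n]$ of its true variables. Fix an index $i\in[n]$. When $\varphi$ has a unique solution, the target of our model will encode the $i$-th bit of that solution.

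Let $\omega\in\mathbb Z^n$ have $\omega_i=n$ and all other entries equal to 1. For a symmetric matrix $A$, define the weighted walk counts

$$\mu_r(U)\triangleq\omega_U^\top(A_U)^r\omega_U,\qquad \mu(U)\triangleq(\mu_0(U),\dots,\mu_k(U)).$$

**Lemma 1 (Encoding)** *In polynomial time, one can construct a symmetric nonnegative integer matrix $A\in\mathbb Z^{n\times n}$ and a polynomial-time test on $\mathbb Z_{\geq 0}^{k+1}$ such that the test accepts $\mu(U)$ if and only if $U$ satisfies $\varphi$. The off-diagonal entries of $A$ are positive, and all entries are at most $n^{O_{k,D}(1)}$.*

Let $R=n^{O_{k,D}(1)}$ be an integer that is at least $2n^2$ and at least every row sum of $A$. Then $0\le\mu_r(U)\le R^{r+1}$ for all $r$. Choose a rational $0<\eta\le1/(16R^{k+2})$, and set

$$u\triangleq\frac\omega n,\qquad C\triangleq I-\eta A,\qquad \rho\triangleq\frac{\eta^k}{8n^2}.$$

All the walk counts are now packed into the single number

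$$f(U)\triangleq u_U^\top (C_U)^{-1}u_U=\frac1{n^2}\sum_{r\ge0}\eta^r\mu_r(U).\tag{1}$$

A *profile* is an integer vector $\mu=(\mu_0,\dots,\mu_k)$ with $0\le\mu_r\le R^{r+1}$. Its *value* is $\mathrm{val}(\mu)\triangleq n^{-2}\sum_{r\le k}\eta^r\mu_r$, and its *window* is the interval $[\mathrm{val}(\mu),\mathrm{val}(\mu)+\rho]$. There are only polynomially many profiles.

**Lemma 2 (Windows)** *Windows of distinct profiles are at distance at least $6\rho$. For every $U$, the number $f(U)$ lies in the window of $\mu(U)$. Both $f(U)$ and $\mathrm{val}(\mu(U))$ lie in $[b,b+1/n]$, where $b=\mathbb 1[i\in U]$.*

For $b\in\{0,1\}$, let $\mathcal P_b$ be the set of accepted profiles with value in $[b,b+1/n]$. Their windows lie in $[b,b+2/n]$.

We now define the covariance matrices on $\mathbf V=\{Y_0,Y_1\}\cup[n]$, so that $p=n+2$. Put $\theta=0$ if $\ell=2$, and $\theta=1/n$ if $\ell=1$. Let $c=(c_0,c_1)^\top=(1,2)^\top$. For numbers $t_0\in[0,2/n]$ and $t_1\in[1,1+2/n]$, define

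$$h_b\triangleq t_bc_b^2+(4-2t_b)\frac{1-\theta t_bc_b}{1-\theta t_bc_{1-b}},\qquad H\triangleq\begin{pmatrix}h_0&4\\4&h_1\end{pmatrix},\tag{2}$$

$$\Sigma^{(1)}\triangleq\begin{pmatrix}H&cu^\top\\uc^\top&C\end{pmatrix},\qquad a\triangleq\begin{pmatrix}1\\1\\\theta u\end{pmatrix},\qquad\Sigma^{(2)}\triangleq\Sigma^{(1)}+aa^\top.\tag{3}$$

The choice (2) makes $Y_{1-b}$ invariant given $\{Y_b\}\cup U$ exactly when $f(U)=t_b$.

Suppose that $\varphi$ has a unique solution $U^*$. Let $b=\mathbb 1[i\in U^*]$ and $S^*\triangleq\{Y_0,Y_1\}\cup U^*$. Call $(t_0,t_1)$ *matched* if $t_b=f(U^*)$ and $t_{1-b}$ lies in the window of a profile in $\mathcal P_{1-b}$. From now on, $n$ is sufficiently large.

**Lemma 3 (Zero pattern)** *The eigenvalues of both matrices in (3) lie in $(1/7,14)$. If $(t_0,t_1)$ is matched, then $[\Delta_S]_{v,v}=0$ in the two exceptional cases*

- *(E1) $S=S^*$ and $v=Y_{1-b}$,*
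- *(E2) $\ell=2$ and $S\subseteq[n]$,*

*and $[\Delta_S]_{v,v}>\rho^3$ in all other cases. If $\ell=2$, all partial correlations of both matrices exceed $\rho^3$ in absolute value.*

**Lemma 4 (Realization)** *If $(t_0,t_1)$ is matched, then (3) is a limit of covariance pairs of models in $\mathcal C_\ell(p,\rho^3)$ with target $Y_b$. These models can be chosen outside any prescribed null set of parameters.*

The reduction does not know $f(U^*)$. However, an algorithm with $m$ samples cannot detect an error much smaller than $m^{-1/2}$. It therefore suffices to list approximate candidates for $f(U^*)$ and let the algorithm eliminate them in pairs.

### 5.3 LEARNING ALGORITHM FOR ONE LATENT VARIABLE

In the class $\mathcal C_1$, almost every node is an effective target. The next algorithm shows that a hard family with one latent variable must have unbounded $|\mathbf K|$. A *zero test* asks whether a given entry $[\Delta_S]_{v,v}$ vanishes.

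**Algorithm 1** Target recovery by growing ancestral sets

1. Let $O_0=\{v:[\Delta_{\{v\}}]_{v,v}=0\}$, and mark these nodes as cleared.
2. For $s=0,1,2,\dots$:
   - For every sequence $(v_1,\dots,v_s)$ of distinct observed nodes, and for $j=1,\dots,s$:
     - Set $Z_j=O_{j-1}\cup\{v_j\}$.
     - Set $O_j=Z_j\cup\{v\notin Z_j:[\Delta_{Z_j\cup\{v\}}]_{v,v}=0\}$.
     - Mark the nodes of $O_j\setminus Z_j$ as cleared.
   - If at most $s$ nodes remain uncleared, return them.

**Theorem 2** *Consider a model with at most one latent node, a positive margin, and arbitrary soft interventions on observed nodes. Algorithm 1 returns $\mathbf K$ after $O((|\mathbf K|+1)\,p^{|\mathbf K|+1})$ zero tests.*

When the eigenvalues lie in a fixed positive interval and the margin is $\gamma$, the thresholding in Section 5.1 implements all zero tests from $O(p/\gamma^2)$ samples. For fixed $|\mathbf K|$, the time is then polynomial in $p$ and $1/\gamma$.

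## 6 CONCLUSION

We have shown that, under randomized SETH, the subset search of PreDITEr has the optimal base among all algorithms that work from samples. One identifiable target and two latent variables suffice for this, whereas one latent variable does not when the number of effective targets is bounded.

The result is a worst-case statement, and its graphs are dense, so it is consistent with the good performance of PreDITEr when $S_\Delta$ is small. Two questions remain open. The first is whether the factor $\sqrt m$ can be removed at polynomial margin. The second is whether the base 2 remains optimal when the covariance matrices are given exactly.

# Supplementary Material

## A TECHNICAL PROOFS

**Proof of Lemma 1.** We may assume that no clause mentions a variable twice. The indicator that a clause is false is a product of at most $k$ factors $x_j$ or $1-x_j$. Expand these products without merging terms. The number of false clauses becomes a known constant plus a sum of nonconstant multilinear monomials with signs $\pm1$. Each variable lies in at most $D2^k$ monomials.

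*Coloring.* Each monomial shares a variable with fewer than $kD2^k$ others. Greedy coloring therefore uses at most $kD2^k$ colors, such that monomials of one color have disjoint variables. Write each monomial as $x_{j_1}\cdots x_{j_r}$ with $j_1<\dots<j_r$. Split the colors further so that monomials of one color have the same degree $r$, the same sign, and the same *end weight* $\omega_{j_1}\omega_{j_r}\in\{1,n,n^2\}$. The number of colors is still $O_{k,D}(1)$. It suffices to recover, for each color, how many of its monomials equal 1 at $U$.

*The matrix.* Build a labeled multigraph on $[n]$. For a monomial $x_{j_1}\cdots x_{j_r}$ of color $\chi$, add a gadget that consists of a loop at $j_1$ with label $(\chi,1)$ and the edges $\{j_{s-1},j_s\}$ with labels $(\chi,s)$ for $2\le s\le r$. Also join every two distinct vertices by an edge that carries one extra label.

Number the labels $1,\dots,\Lambda$, where $\Lambda=O_{k,D}(1)$. Let $A^{(\lambda)}$ be the symmetric 0/1 adjacency matrix of label $\lambda$, in which a loop contributes 1 to the diagonal. Set

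$$N\triangleq\Lambda^kn^{k+3}+1,\qquad A\triangleq\sum_{\lambda=1}^\Lambda N^{(k+1)^\lambda}A^{(\lambda)}.$$

The entries are polynomially bounded, and the extra label makes all off-diagonal entries positive.

*Decoding.* For $1\le r\le k$,

$$\mu_r(U)=\sum_{\lambda_1,\dots,\lambda_r}N^{\sum_s(k+1)^{\lambda_s}}\;\omega_U^\top A^{(\lambda_1)}_U\cdots A^{(\lambda_r)}_U\omega_U .$$

No label occurs more than $k$ times in a term, so the exponent of $N$ determines the multiset of labels. The coefficients of the powers of $N$ are nonnegative integers whose total is at most $\Lambda^rn^{r+3}<N$. Hence there are no carries. Each base-$N$ digit of $\mu_r(U)$ counts the walks inside $U$ with a given multiset of labels, weighted by $\omega$ at both ends.

Take a color $\chi$ of degree $r$ and the multiset $\{(\chi,1),\dots,(\chi,r)\}$. The gadgets of this color are vertex-disjoint. A walk with these labels therefore stays in one gadget and uses each of its edges once. A gadget has one such walk if $r=1$. It has two if $r\ge2$, namely the loop followed by the path, and the reverse of that walk. These walks lie in $U$ exactly when the monomial equals 1.

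The corresponding digit is thus a known positive multiple of the required count. The test extracts these digits, computes the number of false clauses, and accepts if it is zero. ■

**Proof of Lemma 2.** For $0\le j\le k$, the choice of $\eta$ gives

$$\sum_{r>j}\eta^rR^{r+1}\le2\eta^{j+1}R^{j+2}\le\eta^j/8.\tag{4}$$

If two profiles first differ in coordinate $j$, their values differ by at least $\frac78\eta^j/n^2\ge7\rho$. Their windows are therefore at distance at least $6\rho$.

Taking $j=k$ in (4) and using (1) shows that $f(U)$ lies in the window of $\mu(U)$. Finally, $\mu_0(U)=bn^2+|U\setminus\{i\}|$. Taking $j=0$ in (4) gives

$$b\le\mathrm{val}(\mu(U))\le f(U)\le b+\frac{n-1+1/8}{n^2}\le b+\frac1n.\qquad\blacksquare$$

**Proof of Lemma 3.** All limits are as $n\to\infty$, uniformly in the other choices.

*Eigenvalues.* We have $h_0\to4$, $h_1\to6$, $\|u-e_i\|\le n^{-1/2}$, and $\|\eta A\|\to0$. Hence $\Sigma^{(1)}$ is within $o(1)$, in operator norm, of the direct sum of an identity matrix and

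$$\begin{pmatrix}4&4&1\\4&6&2\\1&2&1\end{pmatrix}$$

on the coordinates $(Y_0,Y_1,i)$. This matrix has leading minors $4,8,2$ and trace $11$, and its inverse has trace $13/2$. Its eigenvalues therefore lie in $[2/13,11]$. Since $\|a\|^2\to2$, the first claim follows.

*Precision differences.* Write $S=J\cup U$ with $J\subseteq\{Y_0,Y_1\}$ and $U\subseteq[n]$. Put

$$f=f(U),\qquad w=(C_U)^{-1}u_U,\qquad G=H_J-fc_Jc_J^\top .$$

The series for $(C_U)^{-1}$ has nonnegative terms, so every entry of $w$ is at least $1/n$. The matrix $G$ is a Schur complement in $\Sigma^{(1)}_S$, so its eigenvalues lie in $(1/7,14)$. Block inversion gives

$$(\Sigma^{(1)}_S)^{-1}=\begin{pmatrix}G^{-1}&-G^{-1}c_Jw^\top\\-wc_J^\top G^{-1}&(C_U)^{-1}+(c_J^\top G^{-1}c_J)\,ww^\top\end{pmatrix}.\tag{5}$$

Let $z=(\Sigma_S^{(1)})^{-1}a_S$. The Sherman–Morrison formula gives

$$\Delta_S=\frac{zz^\top}{1+a_S^\top z},\qquad1\le1+a_S^\top z=O(1).\tag{6}$$

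Since $\rho\to0$, it suffices to show that $z_v=0$ in the exceptional cases and $|z_v|=\Omega(\rho)$ otherwise.

Define $\kappa_J=c_J^\top H_J^{-1}c_J$ and $\beta_J=c_J^\top H_J^{-1}\mathbf 1$, both zero when $J=\emptyset$. Positive definiteness of $G$ gives $0<1-f\kappa_J\le1$, and we have

$$G^{-1}c_J=\frac{H_J^{-1}c_J}{1-f\kappa_J}.\tag{7}$$

From (5) and (7),

$$z_J=G^{-1}(\mathbf 1-\theta fc_J),\qquad z_U=(\theta-c_J^\top z_J)\,w=\frac{\theta-\beta_J}{1-f\kappa_J}\,w .$$

We consider three cases.

- **Case $v\in U$.** If $J=\emptyset$, then $z_v=\theta w_v$. This is zero for $\ell=2$, which is (E2), and it is at least $n^{-2}\ge\rho$ for $\ell=1$. For $J=\{Y_0\}$, $\{Y_1\}$ and $\{Y_0,Y_1\}$, the number $\beta_J$ tends to $1/4$, $1/3$ and $1/4$, respectively. In these cases $|z_v|\ge1/(5n)$.

- **Case $J=\{v\}$.** For $v=Y_e$, we have $z_v=(1-\theta fc_e)/G=\Omega(1)$.

- **Case $J=\{Y_0,Y_1\}$ and $v=Y_{1-e}$.** Here $z_v=\psi_e(f)/\det G$, where
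$$\psi_e(x)=(h_e-xc_e^2)(1-\theta xc_{1-e})-(4-2x)(1-\theta xc_e).$$
The quadratic terms cancel because $c_0c_1=2$, and $\psi_e(t_e)=0$ by (2). Hence
$$\psi_e(f)=\big[2-c_e^2+\theta(4c_e-h_ec_{1-e})\big]\,(f-t_e).$$
The bracket tends to $1$ for $e=0$ and to $-2$ for $e=1$. If $e=b$ and $U=U^*$, then $f=t_e$, which is (E1). Otherwise $\mu(U)\notin\mathcal P_e$. Indeed, $\mu(U)$ is rejected when $U\ne U^*$, and $\mu(U^*)$ lies in $\mathcal P_b$ but not in $\mathcal P_{1-b}$. Since $t_e$ lies in the window of a profile in $\mathcal P_e$, Lemma 2 gives $|f-t_e|\ge6\rho$.

*Partial correlations.* Let $\theta=0$. Then (5) and (7) also hold for $\Sigma^{(2)}$, with $H$ replaced by $H+\mathbf 1\mathbf 1^\top$. The diagonal entries of (5) are at most 7, so it suffices to bound its off-diagonal entries from below.

Within $U$, these entries are at least $\eta$, because all terms are nonnegative and the off-diagonal entries of $A$ are at least 1. The entry between $Y_0$ and $Y_1$ has absolute value at least $(4-2f)/\det G=\Omega(1)$.

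For entries between $J$ and $U$, use (7). If $|J|=1$, then $H_J^{-1}c_J$ is bounded away from zero. If $|J|=2$, it tends to $(-1/4,1/2)^\top$ in setting 1 and to $(-3/10,1/2)^\top$ in setting 2. These entries therefore have absolute value $\Omega(1/n)$. Thus every partial correlation has absolute value $\Omega(\eta)$, which exceeds $\rho^3$. ■

**Proof of Lemma 4.** We first realize (3) exactly, allowing some edge weights to be zero, and then perturb the parameters. Write $b'=1-b$.

*Two latent variables.* Let $X\sim\mathcal N(0,\Sigma^{(1)})$ and $\bar U=[n]\setminus U^*$. Let $\xi_1$ be the residual of $Y_b$ regressed on $U^*$. Let $\xi_2$ be the residual of $Y_{b'}$ regressed on $U^*\cup\{Y_b\}$. By (2) with $\theta=0$ and $t_b=f(U^*)$, the coefficient of $Y_b$ in the second regression is

$$\frac{4-2t_b}{h_b-t_bc_b^2}=1.$$

The vector $(X_{U^*},\xi_1,\xi_2,X_{\bar U})$ has a positive definite covariance matrix, and its first three blocks are mutually independent. Subtract a small $\tau>0$ from the diagonal entries of $\xi_1$ and $\xi_2$, keeping the matrix positive definite. Regard the result as the covariance matrix of a Gaussian vector $(X_{U^*},L_1,L_2,X_{\bar U})$. Successive regressions in this order give a linear SEM for that vector in which $L_1$ and $L_2$ have no parents.

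Now put $\xi_s=L_s+\epsilon_s$ for $s=1,2$, with new independent noise terms of variance $\tau$. Define $Y_b$ and $Y_{b'}$ by their two regression equations. The observed covariance matrix is $\Sigma^{(1)}$. The resulting DAG has the following parent sets.

- A node of $U^*$ has the earlier nodes of $U^*$ as parents.
- The parents of $Y_b$ are $U^*\cup\{L_1\}$.
- The parents of $Y_{b'}$ are $U^*\cup\{Y_b,L_2\}$.
- A node of $\bar U$ has $U^*\cup\{L_1,L_2\}$ and the earlier nodes of $\bar U$ as parents.

The total effect of $\epsilon_1$ is 1 on $Y_0$ and $Y_1$ and 0 elsewhere. Raising its variance by 1 therefore produces $\Sigma^{(2)}$.

The pairs in (E2) are separated, because no node of $[n]$ descends from $Y_b$. For (E1), consider the moral graph of the ancestors of $S^*\cup\{F\}$. All neighbors of the set $\{Y_{b'},L_2\}$ lie in $U^*\cup\{Y_b\}$, so this pair is separated too.

*One latent variable.* Order the observed nodes as $Y_b,U^*,Y_{b'},\bar U$. Choose $\tau>0$ so that $\Sigma^{(1)}-\tau aa^\top$ is positive definite. Write this matrix as $QQ^\top$ with $Q$ lower triangular in the given order. Let $g$ be the first column of $Q$, and let $M$ be $Q$ with its first column replaced by $a$. Then $M$ is lower triangular and invertible. Set

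$$X=M\xi+gL,$$

where $L$ and the coordinates of $\xi$ are independent centered Gaussians. The first coordinate of $\xi$ has variance $\tau$, and all the other variances are 1. Then $X$ has covariance matrix $\Sigma^{(1)}$, and raising $\tau$ by 1 gives $\Sigma^{(2)}$.

After rescaling its rows, the equation $M^{-1}X=\xi+(M^{-1}g)L$ is a linear SEM. Its observed nodes form a complete DAG, and $L$ is a latent parent. The noise term of $Y_b$ is the first coordinate of $\xi$.

We claim that $L$ has coefficient zero in the equation of $v=Y_{b'}$. Let $y$ be $(\Sigma^{(1)}_{S^*})^{-1}e_v$, extended by zeros. By (E1) and (6), $y^\top a=0$. The set $S^*$ is an initial segment of the order, so

$$Q_{S^*}Q_{S^*}^\top\,y_{S^*}=(\Sigma^{(1)}-\tau aa^\top)_{S^*}\,y_{S^*}=e_v .$$

Since $v$ is last in $S^*$, triangularity gives $y^\top Q=e_v^\top/Q_{v,v}$. It follows that $y^\top g=0$ and $y^\top M=e_v^\top/Q_{v,v}$. Hence $(M^{-1}g)_v=Q_{v,v}\,y^\top g=0$, as claimed.

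We may therefore take the DAG in which $L$ points to every observed node except $Y_{b'}$. The parents of $Y_{b'}$ are exactly $S^*\setminus\{Y_{b'}\}$, so the pair in (E1) is separated.

*Perturbation.* In both constructions, the exceptional pairs are separated. By Lemma 3, no other pair is. This proves properties 1–3 of Definition 1.

Now vary the edge weights, the noise variances, and the new variance of the target, keeping the DAG fixed. The entries of separated pairs remain zero. The finitely many strict inequalities of Lemma 3 remain true in an open neighborhood of the parameters. The parameters at which either distribution is unfaithful form a null set [Spirtes et al., 2000, Theorem 3.2]. We can thus choose parameters arbitrarily close to the original ones that avoid both this set and the prescribed null set.

It remains to check $\mathcal I$-faithfulness. The quantity $\sigma_{S,v}$ changes exactly when $(S\cap\mathsf{an}(v),v)$ is not exceptional. This is always the case for $v=Y_b$.

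Suppose that $\sigma_{S,v}$ changes. Then $(S,v)$ is not exceptional, since otherwise $(S\cap\mathsf{an}(v),v)$ would be exceptional too. In particular, $S$ does not fall under (E2). Let $j\in S$ be a proper ancestor of $v$. The pair $(S,j)$ does not fall under (E1), because $Y_{b'}$ has no proper descendant in $S^*$. Hence $[\Delta_S]_{v,v}$ and $[\Delta_S]_{j,j}$ are nonzero. A change in one noise variance makes $\Delta_S$ symmetric of rank at most one, so $[\Delta_S]_{v,j}\ne0$ as well. ■

**Proof of Theorem 1.** By the isolation theorem, we can fix $k$ such that $k$-SAT with at most one solution has no bounded-error algorithm with running time $O(2^{(1-\varepsilon/3)n})$. We build such an algorithm from any algorithm $\mathcal A$ that violates (a) or (b).

*Step 1: bounded occurrence.* Sparsify the input formula with $\delta=\varepsilon/4$. For a sufficiently large constant $D=D(k,\varepsilon)$, each resulting formula has at most $\delta n$ variables that occur in more than $D$ clauses. Branch on the values of these variables, simplify, and record the values as unit clauses. Discard any branch with an empty clause.

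This gives at most $2^{\varepsilon n/2}$ formulas on the same $n$ variables, in which each variable occurs at most $D$ times. The union of their solution sets is the solution set of the input. For each of these formulas $\varphi$ and each $i\in[n]$, we run the procedure below. If $\varphi$ has a solution $U^*$, which is then unique, the procedure returns $b=\mathbb 1[i\in U^*]$ with high probability.

*Step 2: candidate lists.* Let $p=n+2$ and $\zeta=1/(n\lceil\sqrt m\rceil)$. For $e\in\{0,1\}$, we form a list $\mathcal T_e$ of rational points in the windows of the profiles in $\mathcal P_e$. The list $\mathcal T_b$ will contain a point $\hat t$ with $|\hat t-f(U^*)|\le\zeta$.

For part (a), take $\eta=1/(16R^{k+2})$. Then $\rho^3\ge p^{-\alpha}$ for a constant $\alpha$ that depends only on $k$ and $D$, and hence only on $\varepsilon$. This defines $\alpha$. Let $\mathcal T_e$ consist of a grid of spacing $\zeta$ in each window, starting at its left endpoint. It has at most $\sqrt m\,\mathrm{poly}(n)$ points, and $\hat t$ exists by Lemma 2.

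For part (b), take $\eta=2^{-\lceil n^{2/3}\rceil}$. For large $n$, this choice is admissible and $\rho^3\ge2^{-p^{3/4}}$. Put $\bar r=\lceil2n^{1/3}\rceil$, and let

$$\mathcal T_e=\Big\{\,n^{-2}\sum_{r=0}^{\bar r}\eta^r\mu_r\;:\;(\mu_0,\dots,\mu_k)\in\mathcal P_e,\ \ \mu_r\in\{0,\dots,R^{r+1}\}\text{ for all }r\le\bar r\Big\}.$$

By (4), these points lie in the required windows. Their number is $R^{O(\bar r^2)}=2^{O(n^{2/3}\log n)}$. The truncation of the series (1) for $U^*$ belongs to $\mathcal T_b$. Its error is at most $2R(\eta R)^{\bar r+1}\le2^{-2n+o(n)}$, which is below $\zeta$ because $m\le T\le2^p$.

*Step 3: elimination.* Repeat the following while both lists are nonempty.

1. Take their first elements $t_0$ and $t_1$, and form the matrices (3).
2. Run $\mathcal A$ on $n^2$ independent datasets drawn from the two Gaussian laws.
3. If the majority answer is $e$, delete the first element of $\mathcal T_{1-e}$. Break ties arbitrarily.

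Return the index of the list that remains nonempty, or 0 if both lists were empty at the start. The matrices have rational entries of polynomial length and are well conditioned. Each rounded sample can therefore be generated in polynomial time with total variation error at most $2^{-p^2}$.

*Step 4: correctness.* Consider a round in which $\hat t$ is first in $\mathcal T_b$. Replacing $\hat t$ by $f(U^*)$ makes the pair matched. This replacement changes only the entry $h_b$, and it does so by $O(\zeta)$, since (2) has a bounded derivative in $t_b$.

By Lemma 4, there is consequently a model with target $Y_b$, on which $\mathcal A$ is required to succeed, whose covariance matrices are within $O(\zeta)$ of the simulated ones in Frobenius norm. For centered Gaussians with eigenvalues in $[1/7,14]$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance between the covariance matrices. By Pinsker's inequality, the laws of the two datasets are within total variation distance $O(\zeta\sqrt m)=O(1/n)$.

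Each run therefore returns $b$ with probability at least $0.6$. By Hoeffding's inequality, the majority is wrong with probability $e^{-\Omega(n^2)}$. There are $2^{O(n)}$ rounds, so with probability $1-e^{-\Omega(n^2)}$ the point $\hat t$ is never deleted. In that event, the procedure returns $b$, whatever happens in the other rounds.

*Step 5: conclusion.* For each formula $\varphi$, assemble the $n$ returned bits into an assignment. Accept if one of these assignments satisfies the input. An unsatisfiable input is never accepted, and a uniquely satisfiable input is accepted with probability $1-o(1)$.

The running time is $2^{\varepsilon n/2}\,T\sqrt m\,\mathrm{poly}(n)$ in part (a) and $2^{\varepsilon n/2+o(n)}\,T$ in part (b). Both are at most $2^{(1-\varepsilon/2)n+o(n)}$, which contradicts the choice of $k$. ■

**Proof of Corollary 1.** In a model of $\mathcal C_1$, the difference $\Sigma^{(2)}-\Sigma^{(1)}$ is a nonzero multiple of $aa^\top$, where $a$ is the vector of total effects of the target. Every observed node is in $\mathbf K$ or is a child of the target. Hence no pair $(\{v\},v)$ is separated, and the margin implies that no entry of $a$ is zero.

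Let $S$ consist of $Y_1$ and a nonempty set of covariates, and let $z=(\Sigma^{(1)}_S)^{-1}a_S$. The two regression vectors agree exactly when the $Y_1$-columns of the two marginal precision matrices are parallel. These columns differ by a nonzero multiple of $z_{Y_1}z$. The vector $z$ is not parallel to the column from setting 1, because $a_S$ is not parallel to $e_{Y_1}$. Thus the regression vectors agree if and only if $z_{Y_1}=0$, that is, if and only if $(S,Y_1)$ is separated.

For a separated pair, the residual variances also agree. The common regression vector is then nonzero, since the variance of $Y_1$ changes. A set of the required kind therefore exists exactly when $Y_1\notin\mathbf K$, which is when $b=0$. Deciding this locates the target, so Theorem 1 applies. ■

**Proof of Theorem 2.** Let $L$ be the latent node. If there is none, take $L$ to be isolated. Put $E=\mathsf{de}(\mathbf I\cap\mathsf{ch}(L))$. We first show that

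$$\mathbf K=\mathbf I\cup(\mathsf{ch}(L)\cap E).\tag{8}$$

Consider an inducing path from $F$ to a node $v\notin\mathbf I$. Every observed interior node is a collider and an ancestor of $v$, so it is followed on the path by one of its parents. That parent cannot be $v$, by acyclicity. It cannot be an observed interior node, since it is not a collider. Hence it is $L$.

The path therefore has only one observed interior node, which is a target $t$. It has the form $F\to t\leftarrow L\to v$, where acyclicity forces the direction of the last edge. Conversely, such a path is inducing when $t$ is an ancestor of $v$. This proves (8).

The set $E$ is closed under descendants. We can thus list $\mathbf K$ in a topological order $v_1,\dots,v_s$ in which the nodes outside $E$ come first. We claim that, on this sequence, the algorithm computes

$$O_j=O_j^*\triangleq\mathbf V\setminus\mathsf{de}(\{v_{j+1},\dots,v_s\}),\qquad0\le j\le s.$$

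Put $Z_0=\emptyset$ and $Z_j=O^*_{j-1}\cup\{v_j\}$. Then $\{v_1,\dots,v_j\}\subseteq Z_j\subseteq O_j^*$, and $Z_j$ contains all observed ancestors of its members. By induction and the positive margin, it suffices to show that an observed node $v\notin Z_j$ is d-separated from $F$ by $Z_j$ exactly when $v\in O_j^*$.

- **Suppose that $v\notin O_j^*$.** Take the least $r>j$ for which $v_r$ is an ancestor of $v$. A directed path from $v_r$ to $v$ avoids $Z_j$. If $v_r\in\mathbf I$, adding the edge $F\to v_r$ gives an active path. Otherwise, by (8), $v_r$ is a child of $L$ and a proper descendant of some $t\in\mathbf I\cap\mathsf{ch}(L)$. Minimality of $r$ gives $t\in\{v_1,\dots,v_j\}\subseteq Z_j$. The path $F\to t\leftarrow L\to v_r\to\cdots\to v$ is then active.

- **Suppose that $v\in O_j^*$.** Consider the moral graph of the ancestors of $Z_j\cup\{v,F\}$. Its observed nodes lie in $O_j^*$. Its targets and their observed parents thus lie in $Z_j$, so every neighbor of $F$ lies in $Z_j\cup\{L\}$. If $L$ is not a neighbor of $F$, we are done.

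  Otherwise, some $v_r$ with $r\le j$ lies in $\mathbf I\cap\mathsf{ch}(L)$, and so $v_j\in E$ by the choice of order. The set $O_j^*\setminus Z_j$ lies in $\mathsf{de}(v_j)\subseteq E$ and contains no node of $\mathbf K$. By (8), it contains no child of $L$. Hence the children of $L$ in this graph lie in $Z_j$, as do their observed parents. The parents of $L$ are ancestors of $v_r$, so they lie in $Z_j$ too. Therefore $Z_j$ separates $\{F,L\}$ from $v$.

This proves the claim. Since $O_s^*=\mathbf V$, every node outside $\mathbf K$ is cleared by the end of round $s=|\mathbf K|$. A node of $\mathbf K$ never passes a zero test, so the algorithm cannot stop earlier, and it returns exactly $\mathbf K$. Round $s$ uses at most $s\,p^{s+1}$ tests, and summing over the rounds gives the stated bound. ■
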